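\documentclass[10pt,a4paper]{article}
\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\MISE}{{\rm MISE}}

\title{Improving on the empirical distribution function\\ at every point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When the characteristic function vanishes beyond a known frequency, superkernel estimators improve on the empirical distribution function to first order in mean integrated squared error. We ask whether such a gain can be had at all points at once. For kernel and other linear estimators it cannot: under a weighted criterion, their gain survives if and only if the weight has a finite logarithmic integral. Nevertheless, an unbiased $U$-statistic of degree two has smaller variance than the empirical estimator at every point, for every distribution in the class and every sample size $n\geq2$. A modification of it also retains the whole asymptotic gain of every superkernel.
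\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be a random sample from a distribution function $F$ with density $f$ and characteristic function $\varphi_f$. The empirical distribution function $F_n(x)$ is unbiased, with variance $n^{-1}F(x)\{1-F(x)\}$. Its best known competitor \citep{Nad64} is the kernel estimator
$$F_{nh}(x)=n^{-1}\sum_{j=1}^nK\big(h^{-1}(x-X_j)\big),$$
where $K$ is the integral of a kernel $k$ and $h>0$ is a bandwidth. The benefit of smoothing is normally of second order; see \citet{Rea72}, \citet{Rei81} and \citet{Fal83}.

An exception occurs when $\varphi_f$ vanishes outside a known interval $[-M,M]$ and $k$ is a superkernel, so that its Fourier transform equals one on an interval $[-S_k,S_k]$. \citet{CMT14} showed that $F_{nh}$ is then unbiased for $h\leq S_k/M$, with mean integrated squared error
\begin{equation}\label{eq:gain}
\MISE=n^{-1}\{\psi(F)-h\psi(K)\},\qquad\text{where }\psi(F)=\int F(1-F).
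\end{equation}
Thus, if $\psi(K)>0$, a single estimator is better than $F_n$ over the whole class, for all $n$ and to first order. Earlier, \citet{BP09} had derived a pointwise gain for such distributions from a small-bandwidth expansion of the variance, with $x$ and $F$ held fixed.

Two other lines of work are related. The admissibility of $F_n$ over unrestricted classes was studied by \citet{CK85}, \citet{Bro88} and \citet{Yu89}. For classes defined by finitely many moment restrictions, \citet{Hoe77} and \citet{Fis82} developed the theory of unbiased estimation, and estimators that asymptotically improve on $F_n$ at each fixed $F$ are well known \citep{QL94}. None of these results compares pointwise risks, in finite samples, over the class in which (\ref{eq:gain}) holds.

Formula (\ref{eq:gain}) is a balance over the whole line, and it may hide losses in some places. Our question is whether such losses are unavoidable. Section \ref{sec:main} gives two opposite answers. For linear estimators they are, and we characterize the weights under which the balance can still be made favorable. For nonlinear estimators they are not, as soon as there are two observations. In particular, the sample proportion $F_n(x)$ is inadmissible over this class exactly when $n\geq2$, and it is then inadmissible even among unbiased estimators. Section \ref{sec:examples} contains two examples, and the proofs are collected in Section \ref{sec:proofs}.

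\section{Main results}\label{sec:main}

Fix $M>0$ and let $\F_M$ be the class of distribution functions with finite mean whose characteristic function vanishes outside $[-M,M]$. This class is convex and invariant under translations. Its densities are entire functions, hence positive almost everywhere. For $F\in\F_M$ and $h\leq S_k/M$, unbiasedness gives
$$n\Var\{F_{nh}(x)\}=F(x)\{1-F(x)\}-\E\big[\{K(1-K)\}\big(h^{-1}(x-X_1)\big)\big].$$
The last expectation integrates to $h\psi(K)$, but it need not be positive at each $x$. We first examine whether a better choice of kernel could repair this.

\subsection{Linear estimators and weighted error}

An estimator is called linear if it has the form $n^{-1}\sum_jL(x,X_j)$ for a measurable function $L$, which may depend on $n$. This covers all kernel estimators with nonrandom bandwidths, including the sinc kernel estimator and bandwidths that vary with $x$.

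By a weight we mean a nonzero Borel measure $W$ with $\sup_xW([x,x+1])<\infty$. Write
$$\MISE_W(\widehat F_n,F)=\E\int\{\widehat F_n(x)-F(x)\}^2dW(x),\qquad \psi_W(F)=\int F(1-F)\,dW,$$
so that $\MISE_W(F_n,F)=n^{-1}\psi_W(F)<\infty$. Lebesgue measure gives the ordinary MISE, and a point mass gives the mean squared error at that point. The scarcity of weight around $y$ is measured by
$$\Delta(y)=\inf\{r\geq0\colon W([y-r,y+r])\geq e^{-r}\},$$
which is finite and satisfies $|\Delta(y)-\Delta(y')|\leq|y-y'|$. The logarithmic integral of $W$ is
$$\mathcal I(W)=\int\frac{\Delta(y)}{1+y^2}\,dy.$$

\begin{theorem}\label{thm:linear}
Let $W$ be a weight.
\begin{enumerate}
\item[(a)] If $\mathcal I(W)<\infty$, there is a function $L$, not depending on $n$, whose linear estimator has null weighted integrated squared bias and satisfies
$$\MISE_W(\widehat F_n,F)=n^{-1}\{\psi_W(F)-\gamma(F)\},\quad\text{with }\gamma(F)>0,$$
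for all $F\in\F_M$ and $n\geq1$.
\item[(b)] If $\mathcal I(W)=\infty$, any sequence of linear estimators such that $\liminf_n n\MISE_W(\widehat F_n,F_0)<\psi_W(F_0)$ for some $F_0\in\F_M$ satisfies
$$\sup_{F\in\F_M}\limsup_{n\to\infty}\frac{\MISE_W(\widehat F_n,F)}{\MISE_W(F_n,F)}=\infty.$$
\end{enumerate}
\end{theorem}

\begin{remark}
The criterion does not involve $M$. For a unit mass at $x$ we have $\Delta(y)=|y-x|$, so part (b) applies. A linear estimator that gains anything to first order at $x$, for one distribution, therefore loses at the same point by arbitrarily large factors for others. On the other hand, part (a) applies to the counting measure on the integers. Among linear estimators this is a phenomenon of Stein type: the sum of the risks can be uniformly reduced to first order, although no single one can.
\end{remark}

\subsection{Improvement at every point}

The obstruction disappears when pairs of observations are used. The following is our main result.

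\begin{theorem}\label{thm:U}
There exist a measurable function $u\colon\R^2\to\R$ and an absolute constant $c>0$ such that, for all $M>0$, $F\in\F_M$, $x\in\R$ and $n\geq2$, the estimator
$$U_n(x)=F_n(x)+\frac1{n(n-1)}\sum_{i\neq j}u\big(M(X_i-x),M(X_j-x)\big)$$
is unbiased for $F(x)$ and
$$n\Var\{U_n(x)\}\leq F(x)\{1-F(x)\}-c\,\{F(x+M^{-1})-F(x-M^{-1})\}^2.$$
For $n=1$, in contrast, $F_1(x)$ is admissible over $\F_M$ under squared error loss, among all estimators.
\end{theorem}

The subtracted term is positive and free of $n$, so the improvement is strict and of first order everywhere. The constant provided by the proof is extremely small, however, and one may suspect that avoiding all losses means giving up most of the gain in (\ref{eq:gain}). Asymptotically, none of it has to be given up. Let $V(F,x)$ be the infimum of $\Var_F\{L(X_1)\}$ over all bounded measurable $L$ such that $\int L\,dG=G(x)$ for every $G\in\F_M$.

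\begin{theorem}\label{thm:full}
There exist estimators $\widehat F_n$, $n\geq2$, such that for all $F\in\F_M$ and $x\in\R$,
$$\E\{\widehat F_n(x)\}=F(x)\quad\text{and}\quad\Var\{\widehat F_n(x)\}<\Var\{F_n(x)\}\quad\text{for every }n\geq2,$$
and $\limsup_{n\to\infty}n\Var\{\widehat F_n(x)\}\leq V(F,x)$.
\end{theorem}

\begin{remark}\label{rem:sinc}
The infimum $V(F,x)$ covers every superkernel with $h\leq S_k/M$ and the sinc kernel with $h\leq1/M$. So $\widehat F_n$ is asymptotically at least as good as each of these at each point. Since $n\Var\{\widehat F_n(x)\}$ is dominated by $F(x)\{1-F(x)\}$, Fatou's lemma and the sinc kernel formula of \citet{CMT14} give
$$\limsup_{n\to\infty}n\MISE(\widehat F_n,F)\leq\psi(F)-(\pi M)^{-1}.$$
\end{remark}

\begin{remark}
A known bound $M$ is indispensable. Suppose that an estimator is no worse than $F_n(0)$ on $\bigcup_M\F_M$. After truncation to $[0,1]$ its risk is continuous in total variation, so by approximation it is no worse for every density. This includes $pf_-+(1-p)f_+$, $0\leq p\leq1$, where $f_-$ and $f_+$ are the two half-normal densities. In that family $F_n(0)$ is a sufficient and admissible binomial proportion. Hence the truncated estimator equals $F_n(0)$ almost everywhere, and nothing is gained.
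\end{remark}

\begin{remark}
Theorems \ref{thm:linear}(a), \ref{thm:U} and \ref{thm:full} are existence results. The functions $L$ and $u$ are obtained by convex duality, and we have no closed form for them. As with superkernels, the estimates need not be monotone in $x$.
\end{remark}

\section{Examples}\label{sec:examples}

The first example exhibits the losses hidden in (\ref{eq:gain}). The second evaluates the criterion of Theorem \ref{thm:linear}.

\subsection{Example 1}

The Jackson--de la Vall\'ee Poussin density $f(x)=\{9+3\cos(2x)-12\cos x\}/(2\pi x^4)$ defines a member of $\F_2$. For it, \citet{CMT14} found that the sinc kernel estimator with $h=1/2$ has about $0.83$ times the MISE of $F_n$.

The integrated sinc kernel satisfies $1-K(z)=\cos(z)/(\pi z)+O(z^{-2})$ as $z\to\infty$. Also, $\E\cos^2\{2(x-X_1)\}=1/2$ because $\varphi_f(4)=0$, and $1-F(x)\sim3/(2\pi x^3)$. Discarding the event $|X_1|>x/2$, whose probability is $O(x^{-3})$, we get $n\Var\{F_{nh}(x)\}\sim(8\pi^2x^2)^{-1}$. By symmetry, for every $n$,
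$$\frac{\Var\{F_{nh}(x)\}}{\Var\{F_n(x)\}}\sim\frac{|x|}{12\pi}\qquad\text{as }|x|\to\infty.$$
The estimator of Theorem \ref{thm:full} has a limiting MISE ratio no larger than that of the sinc kernel estimator, while its variance ratio is below one for all $x$ and all $n\geq2$.

\subsection{Example 2}

Let $dW(x)=\exp(-|x|^\alpha)dx$ with $\alpha>0$. If $\alpha<1$ then $\Delta(y)\leq|y|^\alpha+O(1)$, and if $\alpha\geq1$ then $\Delta(y)\geq|y|/4$ for large $|y|$. So a linear first-order improvement over $\F_M$ exists precisely when $\alpha<1$. There is none for Laplace or Gaussian weights, nor for any weight that vanishes on a half-line.

Now let $W$ be the counting measure on a grid $(x_j)_{j\in\mathbb Z}$ with $\inf_j(x_{j+1}-x_j)>0$. Then $\Delta$ is the distance to the grid, and integrating over each gap shows that $\mathcal I(W)<\infty$ if and only if
$$\sum_j\frac{(x_{j+1}-x_j)^2}{1+\min(x_j^2,x_{j+1}^2)}<\infty.$$
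For the points $\pm\exp(j^\beta)$, $j\geq1$, this holds exactly when $\beta<1/2$. Thus the gain survives on some very sparse grids, although it does not survive under Lebesgue measure on $[0,\infty)$.

\section{Proofs}\label{sec:proofs}

Write $J_x$ for the indicator function of $(-\infty,x]$. For $d=1,2$, let $\mathcal B_M^d$ be the space of real, continuous, integrable functions on $\R^d$ whose Fourier transform vanishes outside $[-M,M]^d$. Let $\mathcal S_M^d$ be the space of real Schwartz functions whose Fourier transform vanishes on $[-M,M]^d$. These two spaces are orthogonal.

By Fourier inversion, each $g\in\mathcal B_M^d$ extends to an entire function bounded by a multiple of $\exp(M\sum_j|\Im z_j|)$. The Poisson inequality for bounded analytic functions in a half-plane, applied to each variable in turn, gives
\begin{equation}\label{eq:poisson}
\log^+|g(z)|\leq M\sum_j|\Im z_j|+\int\log^+|g(y)|\prod_jP_{z_j}(dy_j).
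\end{equation}
Here $P_z$ is the Cauchy distribution with location $\Re z$ and scale $|\Im z|$, a point mass if $z$ is real. We also need that a polynomial $P$ of degree less than $N$, with root mean square $\|P\|$ on $[-1,1]$, satisfies
\begin{equation}\label{eq:legendre}
|P(\pm1)|\leq N\|P\|,\qquad|P(\pm3)|\leq12^N\|P\|.
\end{equation}
Both bounds follow from the Legendre expansion and the Cauchy--Schwarz inequality, because $\sum_{j<N}(2j+1)=N^2$ and the $j$th Legendre polynomial has modulus $1$ at $\pm1$ and at most $6^j$ at $\pm3$.

The first two lemmas adapt classical arguments: the reduction of domination to finite priors \citep{Ste55}, and the duality for locally best unbiased estimators \citep{Bar49,Ste50}.

\begin{lemma}\label{lem:minimax}
Let $(\nu_\theta)$ be a family of $\sigma$-finite measures with the same null sets.
\begin{enumerate}
\item[(i)] A net of functions that is eventually bounded in each $L^2(\nu_\theta)$ has a subnet converging weakly, in all these spaces, to one and the same function.
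\item[(ii)] Let $\mathcal N$ be a vector space contained in every $L^2(\nu_\theta)$. Let $T_\theta\in L^2(\nu_\theta)$ and $\ell(\theta)\geq0$, and put $\mathcal R_\theta(u)=\int(u^2+2uT_\theta)d\nu_\theta$. Suppose that
$$\inf_{u\in\mathcal N}\sum_j\pi_j\{\mathcal R_{\theta_j}(u)+\ell(\theta_j)\}\leq0$$
for every finite convex combination. Then there is a function $u$ which, for every $\theta$, lies in the $L^2(\nu_\theta)$-closure of $\mathcal N$ and satisfies $\mathcal R_\theta(u)\leq-\ell(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By weak compactness of balls, a universal subnet has a weak limit $u_\theta$ in each space. If $B$ has finite measure under $\nu_\theta$ and $\nu_{\theta'}$, the functional $u\mapsto\int_Bu\,d(\nu_\theta\wedge\nu_{\theta'})$ is continuous on both spaces. Hence $u_\theta=u_{\theta'}$ almost everywhere.

(ii) Fix $\theta_1,\dots,\theta_r$ and $\varepsilon>0$. The vectors that dominate $(\mathcal R_{\theta_j}(u)+\ell(\theta_j))_{j\leq r}$ coordinatewise, for some $u\in\mathcal N$, form a convex set. This set contains $(\varepsilon,\dots,\varepsilon)$, since otherwise a separating hyperplane would have a nonnegative normal vector, contradicting the hypothesis. Choosing a corresponding $u$ for each finite set and each $\varepsilon$ gives a net to which (i) applies. Closed subspaces are weakly closed and each $\mathcal R_\theta$ is weakly lower semicontinuous, so the limit has the stated properties.
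\end{proof}

\begin{lemma}\label{lem:dual}
Let $\Pi\in\mathcal B_M^d$ be nonnegative and nonzero, let $T$ be bounded and measurable, and put $\Gamma=-\inf_{v\in\mathcal S_M^d}\int(v^2+2vT)\Pi$. Then $\Gamma=\int(\chi-T\Pi)^2/\Pi$ for some $\chi\in\mathcal B_M^d$.
\end{lemma}

\begin{proof}
If $\bar T$ is the projection of $T$ onto the closure of $\mathcal S_M^d$ in $L^2(\Pi)$, then $\Gamma=\int\bar T^2\Pi$. The function $\chi=(T-\bar T)\Pi$ is integrable and annihilates $\mathcal S_M^d$, so it has a version in $\mathcal B_M^d$.
\end{proof}

Theorem \ref{thm:linear} relies on two results from harmonic analysis. In both, $\Omega\geq0$ is a Lipschitz function on $\R$.
\begin{itemize}
\item \emph{Multiplier theorem} \citep{BM62}. If $\int\Omega(y)(1+y^2)^{-1}dy<\infty$, then for each $a>0$ there is a nonzero $m\in L^2(\R)$, with Fourier transform supported in $[0,a]$, such that $|m|\leq e^{-\Omega}$.
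\item \emph{Gap theorem} \citep[Theorem 63]{dB68}. If $\int\Omega(y)(1+y^2)^{-1}dy=\infty$, then a complex measure $\mu$ with $\int e^\Omega d|\mu|<\infty$, whose Fourier transform vanishes on an interval, is zero.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:linear}(a)]
Put $\Lambda=1+\Delta$ and $d\nu=(1+y^2)^{-1}dy$, and let $B(z,r)=(z-r,z+r)$. We have $\Lambda>\Lambda(z)/2$ on $B(z,\Lambda(z)/2)$, so $\int\Lambda\,d\nu<\infty$ forces $\Lambda(z)=o(|z|)$. Therefore
$$\Omega(y)=\sup_z\{\Lambda(z)-|y-z|/4\}$$
is finite and Lipschitz, and $\nu\{B(z,12\Lambda(z))\}\leq C\nu\{B(z,\Lambda(z)/2)\}$ with $C$ independent of $z$. For $\lambda>0$, the set $\{\Omega>\lambda\}$ is covered by the intervals $B(z,4\Lambda(z))$ with $\Lambda(z)>\lambda$. Vitali's covering lemma, applied to its compact subsets, yields $\nu\{\Omega>\lambda\}\leq C\nu\{\Lambda>\lambda/2\}$. Hence $\int\Omega\,d\nu<\infty$. For a constant $A$ depending only on $M$, to be chosen below, the multiplier theorem gives a nonzero $q=|m|^2\in\mathcal B_M^1$ with $q\leq e^{-A\Omega}$.

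Fix $F\in\F_M$, and let $fq$ attain its maximum $S>0$ at $y_0$. Put $R=\Lambda(y_0)\geq1$ and $I=[y_0-R,y_0+R]$. Then $W(I)\geq e^{-R}$, and $q\leq e^{-AR/2}$ on $B(y_0,2R)$. Let $\Gamma_x$ be the quantity in Lemma \ref{lem:dual} for $\Pi=f$ and $T=J_x$. We claim that
\begin{equation}\label{eq:claim}
\Gamma_x>e^RS\quad\text{for all }x\in I.
\end{equation}

Suppose that this fails at $x$. With $\chi$ from Lemma \ref{lem:dual}, set $r=(\chi-J_xf)q/S$. Since $r^2\leq(q/S)(\chi-J_xf)^2/f$, we have
$$\int r^2\leq e^R,\qquad\int_{B(y_0,2R)}r^2\leq e^{R-AR/2}.$$
The functions
$$g_0=\chi q/S=J_xfq/S+r,\qquad g_1=(f-\chi)q/S=(1-J_x)fq/S-r$$
belong to $\mathcal B_{2M}^1$, so they are reproduced by convolution with a fixed Schwartz function. As $|g_i|\leq1+|r|$, this gives $|g_i|\leq C_Me^{R/2}$ on $\R$, with $C_M\geq1$. By (\ref{eq:poisson}), $|g_i(z)|\leq H=C_Me^{(80M+1)R}$ for $|z-y_0|\leq40R$. The Taylor polynomial of $g_i$ at $y_0$ of degree less than $N$ thus differs from $g_i$ by at most $2H20^{-N}$ on $B(y_0,2R)$.

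Now $g_0=r$ on $(y_0+R,y_0+2R)$ and $g_1=-r$ on $(y_0-2R,y_0-R)$. The second bound in (\ref{eq:legendre}), rescaled to these intervals, gives
$$|g_i(y_0)|\leq12^Ne^{R/2-AR/4}+2H(3/5)^N,\qquad i=0,1.$$
Take $N=\lceil C_M'R\rceil$, with $C_M'$ so large that the second term is below $1/4$ for all $R\geq1$. Then take $A$ so large that the same is true of the first term. This contradicts $g_0(y_0)+g_1(y_0)=1$ and proves (\ref{eq:claim}).

By (\ref{eq:claim}), each $x\in I$ admits some $v\in\mathcal S_M^1$ with $\int(v^2+2vJ_x)f<-e^RS$. The same $v$ works in a neighborhood of $x$. So $I$ splits into finitely many Borel sets $I_j$, each served by one function $v_j$.

We apply Lemma \ref{lem:minimax}(ii) with $\nu_F=W\otimes F$, $T_F(x,y)=J_x(y)-F(x)$ and $\ell(F)=\int_0^1fq>0$. The space $\mathcal N$ is spanned by the products $1_B(x)v(y)$, with $B$ a bounded Borel set and $v\in\mathcal S_M^1$. For $u=\sum_j1_{I_j}(x)v_j(y)$ we have
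$$\mathcal R_F(u)\leq-W(I)e^RS\leq-S\leq-\ell(F).$$
For $u\in\mathcal N$ the term $F(x)$ contributes nothing to $\mathcal R_F(u)$, so $\mathcal R_F(u)+\ell(F)$ is affine in $F$. Since $\F_M$ is convex, the hypothesis of the lemma holds. The resulting $u$ lies in the closure of $\mathcal N$, whence $\int u(x,y)f(y)dy=0$ for $W$-almost all $x$. The linear estimator with $L(x,y)=J_x(y)+u(x,y)$ then has $n\MISE_W=\psi_W(F)+\mathcal R_F(u)\leq\psi_W(F)-\ell(F)$.
\end{proof}

The negative results come from the next lemma. In it, $f_*$ denotes the density proportional to $\{\sin(My/8)/y\}^4$, which defines a member of $\F_{M/2}$.

\begin{lemma}\label{lem:decay}
If $\int v^2f\leq C\psi_W(F)$ for some $C$ and all $F\in\F_M$, then $\int v^2e^{2a\Delta}f_*<\infty$ for some $a>0$.
\end{lemma}

\begin{proof}
For $N\geq2$, the density $f_N(z)=c_N\{\sin(Mz/2N)/(Mz/2N)\}^{2N}$ and its translates define members of $\F_M$. For $|z|\leq1/M$ we have $f_N(z)/c_N\geq\{1-1/(24N^2)\}^{2N}\geq1/2$, so $c_N\leq M$. Replacing the exponent $2N$ by $2$ shows that $c_N\geq M/(2\pi N)$.

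Fix $y$ with $\Delta=\Delta(y)\geq8e/M$, and take $N=\lfloor M\Delta/(4e)\rfloor$. Then $f_N(z)\leq Me^{-2N}\{\Delta/(2|z|)\}^4$ for $|z|\geq\Delta/2$. If $G$ has density $f_N(\cdot-y)$, it follows that
$$\psi_W(G)\leq W([y-\tfrac\Delta2,y+\tfrac\Delta2])+C_1\int_{|z|\geq\Delta/2}(1+|z|)f_N(z)dz\leq e^{-\Delta/2}+C_2\Delta^2e^{-2N}.$$
Since $f_N\geq M/(4\pi N)$ on $[-1/M,1/M]$, we obtain
$$\int_{y-1/M}^{y+1/M}v^2\leq C_3e^{-2a\Delta(y)},$$
with $a>0$ and $C_3$ independent of $y$. When $\Delta(y)<8e/M$ the same bound follows by taking $N=2$. To finish, sum over $y\in M^{-1}\mathbb Z$, using that $\Delta$ is Lipschitz and $f_*(y)=O(y^{-4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(b)]
Suppose that the supremum is a finite number $C$. Let $L_n$ define $\widehat F_n$, put $u_n(x,y)=L_n(x,y)-J_x(y)$, and let $\|\cdot\|_F$ be the norm of $L^2(W\otimes F)$. With $T_F(x,y)=J_x(y)-F(x)$, the bias-variance decomposition reads
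\begin{equation}\label{eq:bv}
n\MISE_W(\widehat F_n,F)=\|T_F+u_n\|_F^2+(n-1)\int\Big\{\int u_n(x,y)f(y)dy\Big\}^2dW(x)
\end{equation}
whenever the left side is finite. Also $\|T_F\|_F^2=\psi_W(F)$. Pass to a subsequence attaining the lower limit at $F_0$, and then to a subnet with a common weak limit $u$, by Lemma \ref{lem:minimax}(i). For every $F\in\F_M$, (\ref{eq:bv}) gives $\|u\|_F^2\leq(1+\sqrt C)^2\psi_W(F)$, and $\int u(x,y)f(y)dy=0$ for $W$-almost all $x$.

Let $b\in L^2(W)$ and $v(y)=\int b(x)u(x,y)dW(x)$. Then $\int vf=0$ for all $F\in\F_M$. Moreover, Lemma \ref{lem:decay} applies to $v$, so $\int|v|e^{a\Delta}f_*<\infty$. For $|t|\leq M/2$ and any $\alpha$, the function $\{1+\cos(ty+\alpha)\}f_*(y)$ is a multiple of a density from $\F_M$. Hence the Fourier transform of $vf_*$ vanishes on $[-M/2,M/2]$, and the gap theorem gives $v=0$. As $b$ is arbitrary, $u=0$. Weak lower semicontinuity in (\ref{eq:bv}) now yields $\liminf_nn\MISE_W(\widehat F_n,F_0)\geq\psi_W(F_0)$, contrary to the assumption.
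\end{proof}

The core of Theorem \ref{thm:U} is the following inequality in two variables. Its proof uses majorants such as $|y_1|^{1/4}|y_2|^{3/4}$, which grow linearly along the diagonal and yet have a finite logarithmic integral in each variable. No function of one variable combines these two properties. The slit-plane estimate in Step 2 is borrowed from the classical $\cos\pi\rho$ theorem \citep[Chapter 3]{Boa54}. From now on, $T(y)=\{J_0(y_1)+J_0(y_2)\}/2$.

\begin{lemma}\label{lem:key}
Let $\Pi(y)=\sum_j\pi_jf_j(y_1)f_j(y_2)$ be a finite sum, where $\pi_j>0$ and the $f_j$ are densities from $\F_1$. If $\int(\chi-T\Pi)^2/\Pi\leq1$ for some $\chi\in\mathcal B_1^2$, then $\Pi\leq C_*$ on $[-1,1]^2$, where $C_*$ is an absolute constant.
\end{lemma}

\begin{proof}
Throughout, $C$ denotes absolute constants. We begin by fixing some others. Let $R_0=800^4$ and $t_1=20^4R_0^3$. Choose an integer $\kappa\geq1$ and $R_1>1$ with
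\begin{equation}\label{eq:const}
2(0.8)^\kappa+400R_1^{-1/4}\leq(2t_1)^{-1}.
\end{equation}
Put $S=2R_1^2$, $\varepsilon=S^{-\kappa}$ and $t_2=\max\{t_1,R_0(60/\varepsilon)^8\}$.

For $z\in\mathbb C^2$ with $z_1z_2\neq0$, define $m_\beta=|z_1|^\beta|z_2|^{1-\beta}$, $\sigma=|z_1z_2|^{-1/4}$ and
$$w_0=m_{3/8}+m_{5/8}+\sigma,\qquad w=w_0+\varepsilon(m_{1/4}+m_{3/4}).$$
Write $a=\min_j|z_j|$, $b=\max_j|z_j|$ and $t=b/a$. Noting that $b=(a^{3/8}b^{5/8})^4\sigma^6$, we have
\begin{equation}\label{eq:w}
w_0\geq1,\quad 2a\leq w_0,\quad(ab)^{-1}\leq w_0^4,\quad b\leq w_0^{10},\quad w\leq3w_0^{10},\quad w\leq(1+\varepsilon t)w_0.
\end{equation}

Let $g_\tau=\chi-\tau\Pi$ for $\tau\in\{0,\frac12,1\}$, and $\Phi=\log^+\max(\Pi,|g_0|,|g_{1/2}|,|g_1|)$ on $\R^2$. Any two of the $g_\tau$ determine $\chi$ and $\Pi$ linearly, which gives
\begin{equation}\label{eq:two}
\Phi\leq\log5+\log^+\max(|g_\tau|,|g_{\tau'}|)\qquad\text{whenever }\tau\neq\tau'.
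\end{equation}
Below, $y$ is always a real point with $y_1y_2\neq0$. The number $A=\max\{2,\sup_y\Phi(y)/w(y)\}$ is finite, because $\Phi$ is bounded. For $|\alpha|\leq3/4$,
$$\int|s|^\alpha P_z(ds)=|z|^\alpha\frac{\cos\{\alpha(|\arg z|-\pi/2)\}}{\cos(\alpha\pi/2)}\leq3|z|^\alpha.$$
So (\ref{eq:poisson}) yields, for $g=\Pi$ and for each $g=g_\tau$,
\begin{equation}\label{eq:complex}
\log^+|g(z)|\leq9Aw(z)+|\Im z_1|+|\Im z_2|.
\end{equation}
By (\ref{eq:complex}) and the maximum principle on the unit bidisc, it suffices to prove that $A\leq C$.

\smallskip
\emph{Step 1: on the quadrants where $T=\tau$, the function $g_\tau$ has half the exponent.} Let $Q(y)=\{(s_1y_1,s_2y_2)\colon1\leq s_1,s_2\leq1.05\}$. On this rectangle $T$ is constant, and $w_0$ and $w$ are at most $1.05$ times their values at $y$. We claim that
\begin{equation}\label{eq:half}
\log^+|g_{T(y)}(y)|\leq\tfrac12\sup_{Q(y)}\Phi+Cw_0(y)\log A.
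\end{equation}

Consider $G(s)=g_{T(y)}((1+s_1)y_1,(1+s_2)y_2)$. By (\ref{eq:w}), (\ref{eq:complex}) and the maximum principle on $\{|z_j|\leq2|y_j|\}$, we have $|G|\leq e^N$ on the unit bidisc, where $N=\lceil58Aw_0(y)^{10}\rceil$. On $[0,1/20]^2$, the Taylor polynomial of $G$ of degree less than $N$ in each variable therefore differs from $G$ by at most $2(20/19)^2(e/20)^N\leq1$. By the hypothesis of the lemma, the mean of $G^2$ over that square is at most $400(ab)^{-1}\sup_{Q(y)}\Pi$. The first bound in (\ref{eq:legendre}), used in each variable, gives
$$|G(0)|\leq N^2\Big\{1+20w_0(y)^2\sup_{Q(y)}\Pi^{1/2}\Big\}.$$
Taking logarithms proves (\ref{eq:half}).

\smallskip
\emph{Step 2: transfer to another quadrant.} Let $(d_1,d_2)$ be one of $(1,0)$, $(2,-1)$ and $(1,-1)$, and consider the complex curve $y(\zeta)=(y_1\zeta^{d_1},y_2\zeta^{d_2})$. Suppose that $\tau=T(y(-1))$ differs from $T(y)$. This always holds for the first two curves, and it holds for the third if $y_1y_2>0$. Let $v$ be either $w_0$ or $w$, and let $R>1$ and $B\geq0$. Assume that, for all $s\in[1/R,R]$,
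\begin{enumerate}
\item[(i)] $w(y(s))\leq2v(y(s))$;
\item[(ii)] $v(y(s))\leq1.05\,v(y)p(s)$, where $p$ is a convex combination of powers $s^\alpha$ with $|\alpha|\leq1/4$;
\item[(iii)] $\Phi\leq Bv$ on $Q(y)$ and on $Q(y(-s))$.
\end{enumerate}
We claim that
\begin{equation}\label{eq:move}
\Phi(y)\leq\big(0.8B+80R^{-1/4}A+C\log A\big)v(y)+4R^2\sum_{j\colon d_j\neq0}|y_j|.
\end{equation}

The function $\log^+|g_\tau(y(\zeta))|$ is subharmonic for $\zeta\neq0$. We bound its value at $\zeta=1$ by its integral against the harmonic measure of the slit annulus $\{1/R<|\zeta|<R\}\setminus(-\infty,0]$. On the slit, written $\zeta=-s$, this measure is dominated by the harmonic measure of the slit plane, which is
$$\mu(ds)=\frac{ds}{\pi\sqrt s\,(1+s)},\qquad\text{with}\quad\int_0^\infty s^\alpha\mu(ds)=\frac1{\cos\pi\alpha}\leq\sqrt2\quad\text{for }|\alpha|\leq\tfrac14.$$
Since $T(y(-s))=\tau$, inequality (\ref{eq:half}) applies along the slit. By (ii) and (iii), the slit contributes at most
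$$\{\tfrac12(1.05)^2\sqrt2\,B+C\log A\}v(y)\leq(0.8B+C\log A)v(y).$$
Each of the two circles has harmonic measure at most $(4/\pi)\arctan R^{-1/2}\leq2R^{-1/2}$, as one sees by mapping a slit disc onto a half-disc with the square root. On the circles, (\ref{eq:complex}), (i) and (ii) bound the function by $19AR^{1/4}v(y)+R^2\sum_{d_j\neq0}|y_j|$. So $\log^+|g_\tau(y)|$ is at most the right side of (\ref{eq:move}). The same is true of $\log^+|g_{T(y)}(y)|$, by (\ref{eq:half}) and (iii). Now (\ref{eq:two}) proves (\ref{eq:move}).

\smallskip
\emph{Step 3: contraction.} We show that, for every $y$,
\begin{equation}\label{eq:contract}
\Phi(y)\leq(0.9A+C\log A)w(y).
\end{equation}
This gives $A\leq\max(2,0.9A+C\log A)$, hence $A\leq C$. The two coordinates play symmetric roles, so in the first two cases we assume that $|y_1|\leq|y_2|$. Then $m_\beta=bt^{-\beta}$. In those cases we use Step 2 with $v=w$, $B=A$ and $R=R_0$, so that (i) and (iii) are automatic and $80R^{-1/4}=0.1$.

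\emph{Case $t\geq t_2$.} Take $(d_1,d_2)=(1,0)$. At $y(s)$ the second coordinate exceeds the first, in modulus, by a factor of at least $(60/\varepsilon)^8$. Thus $m_{3/8}+m_{5/8}+\varepsilon m_{3/4}\leq\varepsilon m_{1/4}/20$ there, and
$$w(y(s))\leq1.05\{\varepsilon m_{1/4}(y)s^{1/4}+\sigma(y)s^{-1/4}\}.$$
This gives (ii). The sum in (\ref{eq:move}) is $|y_1|\leq w(y)$, and (\ref{eq:contract}) follows.

\emph{Case $t_1\leq t\leq t_2$.} Take $(d_1,d_2)=(2,-1)$. The corresponding factor at $y(s)$ is $t/s^3\geq20^4$. Thus $m_{5/8}\leq m_{3/8}/20$ and $m_{3/4}\leq m_{1/4}/20$ there, and
$$w(y(s))\leq1.05\{m_{3/8}(y)s^{1/8}+\varepsilon m_{1/4}(y)s^{-1/4}+\sigma(y)s^{-1/4}\}.$$
This gives (ii). The sum in (\ref{eq:move}) is $a+b\leq t_2w(y)$, and (\ref{eq:contract}) follows again.

\emph{Case $t\leq t_1$.} We first obtain a much stronger bound on the diagonal. For $0\leq j\leq\kappa$, let $B_j$ be the supremum of $\Phi/w_0$ over the set $E_j=\{y\colon y_1y_2>0,\ t\leq S^j\}$. By (\ref{eq:w}), $w\leq2w_0$ on $E_\kappa$, so $B_\kappa\leq2A$.

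For $y\in E_j$ with $j<\kappa$, use Step 2 with $(d_1,d_2)=(1,-1)$, $v=w_0$, $R=R_1$ and $B=B_{j+1}$. All the points involved in (i) and (iii) lie in $E_{j+1}$, so those conditions hold. Condition (ii) holds because
$$w_0(y(s))=m_{3/8}(y)s^{-1/4}+m_{5/8}(y)s^{1/4}+\sigma(y).$$
Since $a+b\leq S^\kappa w_0(y)$, we get $B_j\leq0.8B_{j+1}+80R_1^{-1/4}A+C\log A$. Iterating and using (\ref{eq:const}),
$$B_0\leq A/(2t_1)+C\log A.$$

Now let $y$ be a point of any quadrant with $t\leq t_1$. The form of $\Pi$ and the Cauchy--Schwarz inequality give $\Pi(y)^2\leq\Pi(y_1,y_1)\Pi(y_2,y_2)$. Both diagonal points lie in $E_0$, and $w_0(y_j,y_j)=2|y_j|+|y_j|^{-1/2}\leq t_1w_0(y)$. Therefore
$$\log^+\Pi(y)\leq t_1B_0w_0(y)\leq(A/2+C\log A)w(y).$$
By (\ref{eq:half}), also $\log^+|g_{T(y)}(y)|\leq(0.525A+C\log A)w(y)$. As $|g_\tau|\leq|g_{T(y)}|+\Pi$ for every $\tau$, this proves (\ref{eq:contract}) in the last case.
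\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:U}]
The variables $M(X_i-x)$ have a distribution in $\F_1$, so we may take $M=1$ and $x=0$. Write $p=F(0)$ and $\rho(F)=F(1)-F(-1)>0$.

Let $\Pi$ be a finite convex combination of products $f_j(y_1)f_j(y_2)$, and take $\Gamma$ and $\chi$ from Lemma \ref{lem:dual}. For any $\Gamma'>\Gamma$, Lemma \ref{lem:key} applies to $\Pi/\Gamma'$ and $\chi/\Gamma'$. Hence $\Pi\leq C_*\Gamma$ on $[-1,1]^2$, and integration gives $\sum_j\pi_j\rho(F_j)^2\leq4C_*\Gamma$. This is the hypothesis of Lemma \ref{lem:minimax}(ii) for $\nu_F=F\otimes F$, $T_F=T$, $\mathcal N=\mathcal S_1^2$ and $\ell(F)=\rho(F)^2/(4C_*)$. We obtain a single function $u$ such that, for all $F\in\F_1$,
$$\E\{u(X_1,X_2)\}=0,\qquad\Var\{(T+u)(X_1,X_2)\}\leq\frac{p(1-p)}2-\frac{\rho(F)^2}{4C_*}.$$
The estimator $U_n(0)$ is the $U$-statistic whose kernel is the symmetrization of $T+u$. Symmetrizing does not increase the variance, and a $U$-statistic of degree two has at most $2/n$ times the variance of its kernel \citep{Hoe48}. This proves the first assertion, with $c=1/(2C_*)$.

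For $n=1$, suppose that $\E\{\delta(X_1)-p\}^2\leq p(1-p)$ on $\F_1$, and put $v=\delta-J_0$. Then $\int v^2f\leq4p(1-p)$. Lemma \ref{lem:decay}, with $W$ the unit mass at $0$, shows that the measure $d\nu=(v^2+J_0)f_*\,dy$ integrates $\exp\{2a\max(y,0)\}$. By the gap theorem with $\Omega(y)=a\max(y,0)$, no nonzero element of complex $L^2(\nu)$ is orthogonal to all the functions $e^{ity}$, $|t|\leq1/4$. Their finite linear combinations $P$ are therefore dense. Each $|P|^2f_*$ is a multiple of a density from $\F_1$, so
$$\int v^2|P|^2f_*\leq4\int J_0|P|^2f_*.$$
Letting $P\to1-J_0$ in $L^2(\nu)$ gives $v=0$ almost everywhere on $(0,\infty)$. By reflection the same holds on $(-\infty,0)$, so $\delta=J_0$ almost everywhere.
\end{proof}

It remains to prove Theorem \ref{thm:full}. We let the data select a linear correction, so cautiously that a vanishing fraction of the gain of $U_n$ pays for all wrong selections.

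\begin{proof}[Proof of Theorem \ref{thm:full}]
Again take $M=1$ and $x=0$. Let $\mathcal Z$ be the set of bounded measurable $v$ with $\int vf=0$ for all $F\in\F_1$, and put $\mathcal R_F(v)=\int(v^2+2vJ_0)f$. Then $V(F,0)=p(1-p)+\inf_{v\in\mathcal Z}\mathcal R_F(v)$. On a uniformly bounded set of functions, all the norms $L^2(F)$, $F\in\F_1$, define the same separable topology. So there is a sequence $(v_j)$ in $\mathcal Z$ that is dense for each of them. By inserting zeros we may assume that $|v_j|\leq j$.

For $n\leq4$, let $\widehat F_n=U_n$. For $n\geq5$, put $l=\lfloor\sqrt n\rfloor$ and $N=\lfloor l^{1/10}\rfloor$. For $j\leq N$, let $r_j$ be the average of $v_j^2+2v_jJ_0$ over $X_1,\dots,X_l$, and let $j^*$ be the first index minimizing $r_j$. Define $\hat v=v_{j^*}$ if $r_{j^*}\leq-1/N$ and at least two of $X_{l+1},\dots,X_{2l}$ lie in $[-1,1]$. Otherwise let $\hat v=0$. Set
$$\widetilde F_n=F_n(0)+n^{-1}\sum_{i>2l}\hat v(X_i).$$
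Conditioning on the first $2l$ observations shows that $\widetilde F_n$ is unbiased and that
\begin{equation}\label{eq:split}
n\Var(\widetilde F_n)=p(1-p)+(1-2l/n)\,\E\{\mathcal R_F(\hat v)\}.
\end{equation}

The averaged functions are bounded in modulus by $3N^2$. By the inequality of \citet{Hoe63}, the event $D=\{\max_{j\leq N}|r_j-\mathcal R_F(v_j)|>1/N\}$ has probability at most $\delta_n=2N\exp\{-l/(18N^6)\}$. We can have $\mathcal R_F(\hat v)>0$ only if $D$ occurs and two observations of the second block lie in $[-1,1]$. These two events are independent, so
\begin{equation}\label{eq:eta}
n\Var(\widetilde F_n)\leq p(1-p)+\eta_n\rho(F)^2,\qquad\text{where }\eta_n=3N^2l^2\delta_n\to0.
\end{equation}
Note that $\eta_n$ does not depend on $F$.

Next fix $F$ and $j$, and let $n$ be so large that $N\geq j$. Suppose that $D$ does not occur and that two observations of the second block lie in $[-1,1]$. Then $\mathcal R_F(\hat v)\leq r_{j^*}+1/N\leq\mathcal R_F(v_j)+2/N$, whether or not $r_{j^*}\leq-1/N$. The remaining event has probability at most $\delta_n+(l+1)\{1-\rho(F)\}^{l-1}=o(N^{-2})$. As $j$ is arbitrary, (\ref{eq:split}) gives $\limsup_nn\Var(\widetilde F_n)\leq V(F,0)$.

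Finally, with $c$ from Theorem \ref{thm:U}, let $\lambda_n=\min(1,2\eta_n/c)$ and
$$\widehat F_n(0)=\lambda_nU_n(0)+(1-\lambda_n)\widetilde F_n.$$
This estimator is unbiased. By convexity of the variance, Theorem \ref{thm:U} and (\ref{eq:eta}),
$$n\Var\{\widehat F_n(0)\}\leq p(1-p)-\{\lambda_nc-(1-\lambda_n)\eta_n\}\rho(F)^2<p(1-p).$$
Since $\lambda_n\to0$, convexity also gives $\limsup_nn\Var\{\widehat F_n(0)\}\leq V(F,0)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Barankin(1949)]{Bar49} Barankin, E.W. (1949). Locally best unbiased estimates. \emph{Ann. Math. Statist.} 20, 477--501.
\bibitem[Berg and Politis(2009)]{BP09} Berg, A. and Politis, D.N. (2009). CDF and survival function estimation with infinite-order kernels. \emph{Electron. J. Stat.} 3, 1436--1454.
\bibitem[Beurling and Malliavin(1962)]{BM62} Beurling, A. and Malliavin, P. (1962). On Fourier transforms of measures with compact support. \emph{Acta Math.} 107, 291--309.
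\bibitem[Boas(1954)]{Boa54} Boas, R.P. (1954). \emph{Entire Functions}. Academic Press, New York.
\bibitem[Brown(1988)]{Bro88} Brown, L.D. (1988). Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. \emph{Ann. Statist.} 16, 1567--1593.
\bibitem[Chac\'on et al.(2014)]{CMT14} Chac\'on, J.E., Monfort, P. and Tenreiro, C. (2014). Fourier methods for smooth distribution function estimation. \emph{Statist. Probab. Lett.} 84, 223--230. arXiv:1305.2476.
\bibitem[Cohen and Kuo(1985)]{CK85} Cohen, M.P. and Kuo, L. (1985). The admissibility of the empirical distribution function. \emph{Ann. Statist.} 13, 262--271.
\bibitem[de Branges(1968)]{dB68} de Branges, L. (1968). \emph{Hilbert Spaces of Entire Functions}. Prentice-Hall, Englewood Cliffs.
\bibitem[Falk(1983)]{Fal83} Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. \emph{Statist. Neerlandica} 37, 73--83.
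\bibitem[Fisher(1982)]{Fis82} Fisher, N.I. (1982). Unbiased estimation for some non-parametric families of distributions. \emph{Ann. Statist.} 10, 603--615.
\bibitem[Hoeffding(1948)]{Hoe48} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem[Hoeffding(1963)]{Hoe63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem[Hoeffding(1977)]{Hoe77} Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \emph{Ann. Statist.} 5, 278--291.
\bibitem[Nadaraya(1964)]{Nad64} Nadaraya, E.A. (1964). Some new estimates for distribution functions. \emph{Theory Probab. Appl.} 9, 497--500.
\bibitem[Qin and Lawless(1994)]{QL94} Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.
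\bibitem[Read(1972)]{Rea72} Read, R.R. (1972). The asymptotic inadmissibility of the sample distribution function. \emph{Ann. Math. Statist.} 43, 89--95.
\bibitem[Reiss(1981)]{Rei81} Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.} 8, 116--119.
\bibitem[Stein(1950)]{Ste50} Stein, C. (1950). Unbiased estimates with minimum variance. \emph{Ann. Math. Statist.} 21, 406--415.
\bibitem[Stein(1955)]{Ste55} Stein, C. (1955). A necessary and sufficient condition for admissibility. \emph{Ann. Math. Statist.} 26, 518--522.
\bibitem[Yu(1989)]{Yu89} Yu, Q. (1989). Inadmissibility of the empirical distribution function in continuous invariant problems. \emph{Ann. Statist.} 17, 1347--1359.
\end{thebibliography}

\end{document}
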